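# On the maximal order of multipoint root-solvers with a given number of self-correcting parameters

Claude

*Autonomous unpublished manuscript*

*MSC:* 65H05

*Keywords:* Nonlinear equations; Multipoint methods with memory; Self-correcting parameters; Maximal order of convergence

**Abstract.** We consider $n$-point methods for simple zeros that use $n+1$ evaluations (function values or Hermite data) per iteration. Their steps are fixed rational, or more generally semialgebraic, formulae containing $p$ self-correcting parameters, $1\le p\le n$. The parameters and the starting point of each iteration may be calculated by any rule from the entire history. We prove that the highest $R$-order such a method can have for all analytic functions is exactly $2^{n+1}-2^{n-p}+1$. If the data are $n$ function values and the first derivative at the starting point, and $p\le n-1$, it is $3\cdot2^{n-1}-2^{n-p-1}+1$. For the one-parameter Kung–Traub and Zheng–Li–Huang families with unchanged formulae, the highest order obtainable by any choice of the parameter is the larger root of $r^2-(3\cdot 2^{n-1}+1)r+2^n=0$.

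## 1. Introduction

A multipoint method without memory that spends $n+1$ evaluations per iteration has order at most $2^n$. This was conjectured by Kung and Traub [1] and recently proved by Colbrook [2]. The usual way past this bound, which goes back to Traub [3], is to leave a parameter free in the iterative formula and to correct it during the process.

Džunić and Petković [4] applied this device to the derivative free families of Kung and Traub [1] and of Zheng, Li and Huang [5]. They obtained the orders $6$ for $n=2$ and $12$ for $n=3$, and noted that the ideal parameter value $-1/f'(\alpha)$ would give $3\cdot2^{n-1}$. Later progress came mainly from adding parameters. Two parameters give $7\cdot2^{n-2}$ [6], and $n+1$ parameters give $\frac12\big(2^{n+1}-1+\sqrt{2^{2n+2}+1}\big)$ [7]. Rules drawing on all previous iterations were proposed by Torkashvand and coauthors [8,9], who report, for instance, order $8$ for $n=2$ with three parameters.

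These results concern particular formulae and particular rules. The general upper bound for methods with memory is $2^{n+1}$; see Brent, Winograd and Wolfe [10] for function values and Werschulz [11] for Hermite data. It takes no account of the number of parameters. To our knowledge, it has not been excluded that a single parameter, placed in a better formula or calculated by a better rule, gives the whole increase from $2^n$ to $2^{n+1}$.

In this paper we determine how much $p$ parameters can give. We allow any fixed semialgebraic formulae, and the rule for the parameters may be discontinuous and may use unlimited memory and work. The results are as follows.

1. If the rule may also correct the starting point of each iteration, the maximal $R$-order is
$$\rho_{n,p}=2^{n+1}-2^{n-p}+1\qquad(1\le p\le n).$$
The upper bound holds, in particular, for methods that make no such correction.
2. In the same setting, for methods that evaluate $f(x_k)$, $f'(x_k)$ and $n-1$ further values of $f$, the maximal $R$-order is
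$$\rho'_{n,p}=3\cdot2^{n-1}-2^{n-p-1}+1\qquad(1\le p\le n-1).$$
3. For the two families of [4], with their formulae unchanged, $3\cdot 2^{n-1}$ is not the limit. The exact limit is $\frac12(7+\sqrt{33})\approx6.372$ for $n=2$ and $\frac12(13+\sqrt{137})\approx12.352$ for $n=3$, and we find it for every $n$.

The upper bounds are the main contribution. The methods that attain them rely on inverse interpolation at earlier nodes, as in [3,10,12]. We claim no priority for this idea or for the use of the whole history.

The paper is organized as follows. Section 2 defines the class of methods and the families used later. In Section 3 we give a rule for the parameters and bound the resulting $R$-order from below. The matching upper bounds are proved in Section 4, and numerical values are listed in Section 5.

## 2. Multipoint families with $p$ parameters

Let $f$ be real analytic on an interval containing a simple zero $\alpha$ in its interior. Put $c_j=f^{(j)}(\alpha)/(j!f'(\alpha))$ and $N=n+1$. For a constant $M>0$, the *accuracy* of a point $z$ is
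$$\lambda(z)=\log\big(M/|f(z)|\big),$$
so that $|z-\alpha|=e^{-\lambda(z)+O(1)}$ near $\alpha$. The $R$-order [13] of a sequence $x_k\to\alpha$ equals $\liminf_k\lambda(x_k)^{1/k}$, whatever the value of $M$.

A method has $R$-order at least $r$ if, for every such $f$ and every $x_0$ close enough to $\alpha$, it either hits $\alpha$ or converges to $\alpha$ with $R$-order at least $r$. An undefined operation, or an evaluation outside the interval, is a *breakdown*.

*Schemes and rules.*

A *scheme with $p$ parameters* describes one iteration. It makes the evaluations
$$f^{(\mu_j)}(y_j),\qquad j=0,\dots,n,$$
where $y_0=x$ is the starting point and $\mu_0=0$. The orders $\mu_j$ are fixed. For $j\ge1$ either $\mu_j=0$, or $y_j=y_{j-1}$ and $\mu_j=\mu_{j-1}+1$. The scheme is *derivative free* if all $\mu_j=0$, and of *Newton type* if $\mu_1=1$ and all other $\mu_j=0$.

The *inputs* of the scheme are $x$ and $p$ real parameters. Each parameter is set once per iteration, after a prescribed number of evaluations. Each new node $y_j$ is a fixed semialgebraic function of the inputs already set and of the data already obtained in this iteration. Semialgebraic functions include all formulae built from real constants, arithmetic operations, radicals and comparisons.

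A *rule* supplies the inputs of every iteration, including $x_0$. Each input may be an arbitrary function of everything computed before it. A method consists of a scheme and, for each $x_0$, a rule. Information from earlier iterations thus enters the formulae only through the inputs.

*Families of Kung–Traub type.*

Let $P_j$ be the inverse interpolating polynomial for the first $j$ data of the current iteration, in Hermite's sense at a repeated node. Put $A=\{1,\dots,p\}$ in the derivative free case and $A=\{2,\dots,p+1\}$ for Newton type, where $A\subset\{1,\dots,n\}$. The new nodes are
$$y_j=P_j(0)+\gamma_j\prod_{i<j}f(y_i)\quad(j\in A),\qquad y_j=P_j(0)\quad(j\notin A).\tag{1}$$
The second formula also defines $y_{n+1}$. In the derivative free case with $p=1$ we have $y_1=x+\gamma_1f(x)$, and (1) is the Kung–Traub family. Our $y_1$ is denoted by $y_{k,-1}$ in [4].

*Zheng–Li–Huang's family.*

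Here $p=1$, $A=\{1\}$ and
$$y_1=x+\gamma_1f(x),\qquad y_j=y_{j-1}-\frac{f(y_{j-1})}{\mathcal N_j'(y_{j-1})}\quad(j=2,\dots,n+1),\tag{2}$$
where $\mathcal N_j$ interpolates $f$ at $y_0,\dots,y_{j-1}$.

We say that (1) or (2) is used with the *ordinary start* if $x_{k+1}$ is the point $y_{n+1}$ of the $k$-th iteration, as in [4]. For each family we put
$$s=\sum_{j\in A}2^{n-j},\qquad \rho=2^n+s+1,\qquad \rho^*=\tfrac12\Big(\rho+\sqrt{\rho^2-2^{n+2}}\Big).\tag{3}$$
Thus $\rho=\rho_{n,p}$ in the derivative free case and $\rho=\rho'_{n,p}$ for Newton type. The number $\rho^*$ is the larger root of $r^2-\rho r+2^n$. This polynomial equals $-s$ at $\rho-1$, so $\rho-1<\rho^*<\rho$.

*Error relations.*

Let $e_j=y_j-\alpha$. For the steps $j\ge2$ of (1) and (2) that contain no parameter,
$$e_j=\Big(b_j+O\big(\max_{i<j}|e_i|\big)\Big)\,e_0e_1\cdots e_{j-1},\tag{4}$$
where $b_j$ is $(-1)^jc_j$ plus a polynomial in $c_2,\dots,c_{j-1}$.

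For (1), let $\varphi$ be the inverse function of $f$. Then (4) follows from
$$\alpha-P_j(0)=\varphi[0,f(y_0),\dots,f(y_{j-1})]\prod_{i<j}\big(-f(y_i)\big),\tag{5}$$
with $b_j=(-1)^{j+1}\varphi^{(j)}(0)f'(\alpha)^j/j!$. For (2), the case $j=2$ is the secant relation, with $b_2=c_2$. For $j\ge3$ and $y=y_{j-1}$, the derivative of the interpolation error gives
$$e_j=\frac{e_{j-1}}{\mathcal N_j'(y)}\Big(f[y,y,\alpha]\,e_{j-1}-f[y_0,\dots,y_{j-1},y]\prod_{i<j-1}(e_{j-1}-e_i)\Big).$$
Hence (4) follows by induction, with $b_j=c_2b_{j-1}+(-1)^jc_j$. The constant in (4) depends only on $n$, a lower bound for $|f'|$ and upper bounds for finitely many derivatives of $f$.

## 3. Families with full memory

The identity $e_1=(1+\gamma_1f[x,\alpha])e_0$ shows that the first parameter should approximate $-1/f[x,\alpha]$. The value $-1/f'(\alpha)$ differs from this by $O(e_0)$, which explains the order $3\cdot2^{n-1}$ noted in [4]. The history determines $f[x,\alpha]$ more accurately than that.

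At any moment, let $H$ be the inverse interpolating polynomial for all data gathered since the beginning of the process. We set
$$\gamma_j=\frac{H(0)-P_j(0)}{\prod_{i<j}f(y_i)}\qquad(j\in A),\tag{6}$$
so that $y_j=H(0)$. For the families of [4] this reads $\gamma_1=(H(0)-x_k)/f(x_k)$. In the first iteration of a derivative free family, $\gamma_1$ is instead a fixed nonzero number. The choice $x_{k+1}=H(0)$ will be called the *corrected start*.

Let $\varphi$ be holomorphic on $|v|\le2R$. By the contour integral for divided differences,
$$|\varphi[0,v_1,\dots,v_m]|\le R^{-m}\max_{|v|=2R}|\varphi|\qquad(|v_i|\le R).$$
Consequently, a point $z$ obtained by inverse interpolation from $m\ge2$ sufficiently small values $v_i$ satisfies $|f(z)|\le C\prod(|v_i|/R)$, with $C$ independent of $m$. Take $M\le R\min(1,R/C)$ small enough. Then, as long as all accuracies are positive, *the accuracy of $z$ is at least the sum of the accuracies of the nodes used*, counted with multiplicity. By (4), the same holds for the steps $j\ge2$ of (2) if $M$ is small enough.

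If $x_0$ is close to $\alpha$, the first two evaluations are made at nodes of positive accuracy. Every later node is computed from at least two data, among them the most accurate node so far. It is therefore more accurate than all its predecessors, and the process is well defined unless it hits $\alpha$.

Let $a_k=\lambda(x_k)$, and let $T_k$ be the total accuracy of the nodes of iterations $0,\dots,k-1$. Within iteration $k\ge1$ put $\sigma_j=\sum_{i<j}\lambda(y_i)$. For $j\ge1$ we have $\lambda(y_j)\ge\sigma_j$, and for $j\in A$ we have $\lambda(y_j)\ge\sigma_j+T_k$. Hence
$$\sigma_N\ge2^na_k+sT_k,\qquad T_{k+1}=T_k+\sigma_N.$$
With the corrected start, $a_k\ge T_k$, so $T_{k+1}\ge\rho T_k$. With the ordinary start, $a_{k+1}\ge\sigma_N$, so
$$\begin{pmatrix}a_{k+1}\\T_{k+1}\end{pmatrix}\ge\begin{pmatrix}2^n&s\\2^n&s+1\end{pmatrix}\begin{pmatrix}a_k\\T_k\end{pmatrix}.\tag{7}$$
This positive matrix has trace $\rho$ and determinant $2^n$, and hence spectral radius $\rho^*$. We have proved the following theorem.

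**Theorem 1.** *Let $f$ be analytic near a simple zero $\alpha$, let the parameters in (1) or (2) be calculated by (6), and let $x_0$ be sufficiently close to $\alpha$. Unless $\alpha$ is hit exactly, the $R$-order is at least $\rho$ with the corrected start and at least $\rho^*$ with the ordinary start.*

**Remark 1.** Two previous iterations already suffice to pass $3\cdot2^{n-1}$ with one parameter and the ordinary start. Let $H$ use only these and $x_k$, and let $\sigma^{(k)}$ be the total accuracy of iteration $k$. The same argument gives $\sigma^{(k)}\ge2^{n-1}(3\sigma^{(k-1)}+\sigma^{(k-2)})$. The order is thus at least $3+\sqrt{11}\approx6.317$ for $n=2$ and $6+2\sqrt{10}\approx12.325$ for $n=3$.

## 4. Upper bounds of the $R$-order

A real parameter has infinitely many digits, and a formula may depend on it in a singular way. One parameter can therefore improve several steps at once, and it is not enough to count cancelled terms in an error relation. Instead we differentiate the whole process with respect to $f$. The inputs of an iteration then span a space of dimension at most $p+1$, and the following lemma bounds the total gain that such a space can provide.

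**Lemma 1.** *Let $a_0,\dots,a_{D-1}$, $D>n+1$, be vectors in a real space of dimension at most $p+1$. Let $T\ge0$, $E\ge\log D$ and $g_0,\dots,g_n\ge0$. Assume that for each $j\le n$:*

(i) *$a_j=\sum_{i>j}\theta_{ji}a_i$, where $|\theta_{ji}|\le\exp\big((1-2^{j-i})T+E\big)$;*

(ii) *if $g_j>0$, there is a linear form $\ell$ with $\ell(a_j)=1$ and $|\ell(a_i)|\le e^{-g_j}$ for all $i>j$.*

*Then, with constants depending only on $n$,*
$$\sum_{j=0}^n2^{-j}g_j\le(2-2^{-p})T+O(E),\tag{8}$$
$$g_0+\sum_{j=2}^n2^{-j}g_j\le\big(\tfrac32-2^{-p-1}\big)T+O(E).\tag{9}$$

**Proof.** We may assume that the vectors span $\mathbf R^q$ with $1\le q\le p+1$; if they all vanish, then all $g_j=0$. For a set $J$ of $q$ indices let $\Delta(J)=|\det(a_i)_{i\in J}|$. Let $\Delta_j$ be the maximum of $\Delta(J)$ over $J\subset\{j,\dots,D-1\}$. By (i), $\Delta_0\ge\dots\ge\Delta_{n+1}>0$. Put $\tau_j=\log(\Delta_j/\Delta_{j+1})$.

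Expand $a_j$ in a basis attaining $\Delta_{j+1}$. Cramer's rule gives
$$a_j=\sum_{i>j}\xi_{ji}a_i,\qquad|\xi_{ji}|\le e^{\tau_j}.\tag{10}$$
Applying the form in (ii) to (10), we find $g_j\le\tau_j+E$.

We now construct sets $J_j\subset\{j,\dots,D-1\}$, starting from a set $J_0$ that attains $\Delta_0$. If $j\notin J_j$, put $J_{j+1}=J_j$ and $\kappa_j=0$. Otherwise substitute (i) for $a_j$ in the determinant and keep the largest term. This replaces $j$ by an index $i>j$ outside $J_j$ and defines $J_{j+1}$; we put $\kappa_j=(1-2^{j-i})T$. In both cases, with $W(J)=\sum_{i\in J}2^{-i}$,
$$\Delta(J_j)\le e^{\kappa_j+2E}\Delta(J_{j+1}),\qquad 2^{-j}\kappa_j=\big(W(J_j)-W(J_{j+1})\big)T.$$
Since $\Delta(J_{j+1})\le\Delta_{j+1}$, it follows that
$$\sum_{l\le j}\tau_l\le\sum_{l\le j}\kappa_l+O(E)\qquad(j=0,\dots,n).\tag{11}$$
The weights $2^{-j}$ decrease, so summation by parts gives
$$\sum_j2^{-j}\tau_j\le\sum_j2^{-j}\kappa_j+O(E)\le W(J_0)T+O(E).$$
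As $W(J_0)\le2-2^{-p}$, this proves (8).

To prove (9), repeat the construction, but at $j=1$ use (10) in place of (i) and put $\kappa_1=\tau_1$. Then (11) still holds, and its terms with $l=1$ cancel. Summation by parts over the remaining indices bounds the left side of (9) by $\kappa_0+W(J_2)T+O(E)$.

If $\kappa_0\le T/2$, this is at most $T+O(E)$, because $W(J_2)\le\frac12$. Otherwise $\kappa_0=(1-2^{-i})T$ for some $i\ge2$, and $i\in J_2$. Then
$$\kappa_0+W(J_2)T=T+W(J_2\setminus\{i\})T\le\big(\tfrac32-2^{-p-1}\big)T.\qquad\square$$

*Test functions.*

For a power series $h=\sum h_it^i$ let $\|h\|=\sum|h_i|$. Fix a real polynomial $f_0$ with a simple zero at $0$, and an interval $I=[-a,a]$, $0<a\le\frac12$, on which $f_0'\ne0$. Let $\mathcal B$ consist of the real power series $f$ with $\|f-f_0\|\le\eta$. Here $\eta\in(0,1)$ is so small that all $f\in\mathcal B$ change sign on $I$ and have $|f'|$ uniformly bounded below there. We call $(I,\mathcal B)$ a *test class*.

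From now on we take $M>\sup_{\mathcal B}\max_I|f|$. Then $\lambda>0$ and $|z-\alpha|=e^{-\lambda(z)+O(1)}$ uniformly on $I$ and $\mathcal B$.

Fix a scheme with $1\le p\le n$, and let $\rho=\rho_{n,p}$. If the scheme is of Newton type and $p\le n-1$, let $\rho=\rho'_{n,p}$ instead. We replace every undefined value, and every node outside $I$, by $0$. The scheme remains semialgebraic, and runs are unchanged up to their first breakdown.

We first treat a block of $K$ iterations. Put $D=KN+1$. Let $F$ be a polynomial and let $\delta>0$ satisfy $\|F-f_0\|+\delta\le\eta$. Let $Z$ be a finite list of points of $I$, repetitions allowed, at which $F\neq0$. Let $\Omega$ be the positive multiple of $\prod_{z\in Z}(t-z)$ with $\|\Omega\|=\delta/D$. Consider the functions
$$f_u=F+\Omega u\in\mathcal B,\qquad u\in Q,$$
where $Q$ is the cube of polynomials of degree less than $D$ with coefficients in $(-1,1)$. They all have the same Hermite data on $Z$. Finally, put
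$$\Lambda=2+\deg F+|Z|,\qquad B=C_K\Lambda+\log(1/\delta)+\sum_{z\in Z}\lambda(z).$$
The constant $C_K$ depends only on $K$, the scheme and the test class. The constants in $O(\cdot)$ below depend only on $n$ and the test class, *not on $K$*.

**Lemma 2.** *There is a constant $C$, independent of $K$, with the following property when $C_K$ is large enough. For all $F,Z,\delta$ as above and every rule, there is $u\in Q$ such that the nodes $z_0,\dots,z_{KN-1}$ of the first $K$ iterations on $f_u$ satisfy*
$$\lambda(z_m)\le CB+\sum_{i<m}\lambda(z_i)\qquad(m<KN),\tag{12}$$
$$\sum_{m<KN}\lambda(z_m)\le C\rho^KB.\tag{13}$$

We use three standard facts from real algebraic geometry.

(a) From a semialgebraic family of nonempty subsets of $\mathbf R$, an element of each set can be selected by a fixed first-order recipe [14, Ch. 6, §1].

(b) The domain of a semialgebraic function has a finite partition into semialgebraic $C^1$ submanifolds on each of which the function is $C^1$ [14, Ch. 7, §3].

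(c) Suppose that a subset of $\mathbf R$ is defined by a prenex first-order formula with at most $\nu$ variables and $\nu$ polynomial inequalities, of degree at most $d\ge2$ and with arbitrary real coefficients. Then it has at most $d^{C(\nu)}$ components. This follows from effective quantifier elimination [15, Theorem 14.16].

**Proof of Lemma 2.** *Step 1: reduction to semialgebraic rules.* Call an object *tame* if it is defined by a first-order formula of the following kind. The numbers of variables and inequalities are bounded in terms of $K$ and the scheme, and the degrees are at most such a bound times $\Lambda$.

A *position* is the list of inputs chosen and data received up to some moment of the block. It determines the nodes semialgebraically. Call a complete position *winning* if no $u\in Q$ reproduces its data, or if (12) or (13) fails. After exponentiation, these inequalities compare products of the numbers $|f(z_i)|/M$, and the constants $C$ and $B$ enter only as coefficients.

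Proceed backwards. A position before the choice of an input is winning if some choice leads to a winning position. A position before an evaluation is winning if every answer does. All these sets of positions are tame.

Suppose that the initial position is not winning. Against any rule, the answers can then be chosen so that no position is winning. The final position provides the required $u$.

Suppose that the initial position is winning. By (a), there is a tame rule that always stays in winning positions, and so violates (12) or (13) for every $u\in Q$. The bounds in its tameness do not depend on $C$ or $C_K$. It is therefore enough to prove the lemma for this tame rule.

*Step 2: choice of $u$.* All inputs, nodes and data are now tame functions of $u$. We regard their differentials as linear functionals on polynomials $h$ of degree less than $D$.

If $\Psi$ is a semialgebraic map on $Q$ and $\Phi$ is a semialgebraic function, then almost everywhere $\mathrm d(\Phi\circ\Psi)$ is a linear combination of the differentials of the components of $\Psi$. Indeed, near almost every point $\Psi$ is $C^1$ and takes its values in a single piece of the partition (b) for $\Phi$. We discard the null set on which this fails for some step of the process.

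Put $\varepsilon=3^{-D}$, and for a node $z$ let $w(u)=f_u(z(u))/M$. Consider a line parallel to a coordinate axis. By (c), the set on this line where $w$ is $C^1$ and $ww'\ne0$ consists of at most $\Lambda^{C'_K}$ intervals, where $C'_K$ depends only on $K$ and the scheme. On each of them $|w|^\varepsilon$ is monotone with values in $(0,1)$.

Hence, for each partial derivative $\partial_l$, the mean over $Q$ of $|w|^{\varepsilon-1}|\partial_lw|$, taken as $0$ where $w=0$, is at most $\Lambda^{C'_K}/\varepsilon$. Moreover, $\mathrm dw=0$ almost everywhere on $\{w=0\}$. Sum over all nodes and all directions. If $C_K$ is large, we obtain a point $u$ outside the discarded sets at which
$$|\mathrm dw(h)|\le e^B|w|^{1-\varepsilon}\|h\|\quad\text{for every node and every }h.\tag{14}$$
We fix this $u$ and write $f=f_u$, with zero $\alpha$. We may also assume that $B\ge D$ and that $B$ exceeds any given constant.

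*Step 3: proof of (12).* We have
$$M\,\mathrm dw(h)=\Omega(z)h(z)+f'(z)\,\mathrm dz(h),\qquad (\Omega h)(z)-(\Omega h)(\alpha)=O(|z-\alpha|\,\|h\|).$$
The definition of $B$ gives $|\Omega(\alpha)|\ge e^{-B}$. Put $\ell_z=-f'(z)\,\mathrm dz/\Omega(\alpha)$. Then (14) yields
$$|h(\alpha)-\ell_z(h)|\le e^{-(1-\varepsilon)\lambda(z)+O(B)}\|h\|.\tag{15}$$

If evaluation $m$ is $f^{(\mu)}(z_m)$, let $L_m(h)=(\Omega h)^{(\mu)}(z_m)$. The differential of this datum is $L_m+f^{(\mu+1)}(z_m)\,\mathrm dz_m$. By induction, any input or node fixed after $m$ evaluations has its differential in the span of $L_0,\dots,L_{m-1}$. These functionals vanish on multiples of $\omega_m=\prod_{i<m}(t-z_i)$.

Take $z=z_m$ and $h=\omega_m$ in (15). With $S_m=\sum_{i<m}\lambda(z_i)$, we get
$$(1-\varepsilon)\lambda(z_m)\le S_m+C_0B$$
for a constant $C_0$. By induction all accuracies are finite and $S_m+C_0B\le3^mC_0B$. It follows that $\varepsilon\lambda(z_m)\le C_0B$. We may therefore delete $\varepsilon$ from (15), and (12) holds with the constant $C_1=2C_0$.

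*Step 4: growth during one iteration.* Consider the iteration that begins after $m$ evaluations, with nodes $y_0,\dots,y_n$. Put
$$T=S_m+C_1B,\qquad \sigma_j=\sum_{i<j}\lambda(y_i).$$
We shall prove that
$$T+\sigma_N\le\rho T+O(B).\tag{16}$$
Iterating (16) from $T=C_1B$ gives (13).

By Step 3, each evaluation at most doubles the running sum $S_i+C_1B$. Adding the *old* nodes $z_0,\dots,z_{m-1}$ one at a time, we obtain the following property.

($*$) If any $i$ old nodes are omitted from the sum $T$, what remains is at least $2^{-i}T$.

Indeed, an omitted node at most doubles the ratio of the full sum to the reduced sum, and a retained node does not increase this ratio. In particular, every old node has accuracy at most $T/2$.

Suppose first that $\lambda(y_j)\le T/2+B$ for some $j$. Then $T+\sigma_{j+1}\le\frac32\,2^jT+B$, and so $T+\sigma_N\le3\cdot2^{n-1}T+O(B)$. This gives (16) for $\rho_{n,p}$.

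For Newton type we have $T+\sigma_2\le3T$. If $y_j=y_0$, then $T+\sigma_2\le2T+2B$. If $j\ge2$, then $T+\sigma_{j+1}\le(3\cdot2^{j-2}+\frac12)T+B\le2^jT+B$. In both cases $T+\sigma_N\le2^nT+O(B)$, which gives (16) for $\rho'_{n,p}$.

We may now assume that $\lambda(y_j)>T/2+B$ for all $j$. Then $|y_j-\alpha|\le\frac12|z_i-\alpha|$ for all $j\le n$ and $i<m$. Put
$$y_j=\alpha\quad(j>n),\qquad \pi_j=\prod_{i<j}(t-y_i),\qquad \omega=\omega_m.$$

The differential of each of the $p+1$ inputs of this iteration is the sum of two terms. One lies in the span of $L_0,\dots,L_{m-1}$, and the other is a combination of the functionals of the current evaluations that precede the input. Let $V$ be the span of the $p+1$ terms of the first kind. Then $\dim V\le p+1$, and $V$ annihilates the multiples of $\omega$.

The formulae of the scheme involve only the inputs and the current data. By induction, therefore,
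$$\mathrm dy_j\in V+\operatorname{span}(L_m,\dots,L_{m+j-1})\qquad(j\le n).$$
Hence some $\ell_j\in V$ agrees with $\ell_{y_j}$ on the multiples of $\pi_j$. We apply Lemma 1 to the vectors $a_i\in V^*$ defined by $a_i(\ell)=\ell(\pi_i)$, $0\le i<D$.

To verify (i), note that $\deg(\pi_j\omega)<D$ for $j\le n$. Newton's interpolation formula gives $\pi_j\omega=\sum_{i=0}^m\omega[y_j,\dots,y_{j+i}]\,\pi_{j+i}$, so that
$$\omega(y_j)\,a_j=-\sum_{i=1}^m\omega[y_j,\dots,y_{j+i}]\,a_{j+i}.$$
Here $|\omega(y_j)|\ge e^{-T-O(B)}$. The divided difference of order $i$ equals $\omega^{(i)}(\zeta)/i!$ at a point $\zeta$ with $|\zeta-z_l|\le\frac32|\alpha-z_l|$ for all $l<m$. It is thus a sum of at most $2^m$ products, each omitting $i$ factors of $\omega(\zeta)$. By ($*$), its modulus is at most $\exp(-2^{-i}T+O(B))$. This proves (i) with $E=O(B)$.

To verify (ii), apply (15), without $\varepsilon$, to $h=\pi_i$:
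$$|\pi_i(\alpha)-\ell_j(\pi_i)|\le e^{-\lambda(y_j)+O(B)}\qquad(i\ge j).$$
We have $|\pi_j(\alpha)|=e^{-\sigma_j+O(1)}$, while $|\pi_i(\alpha)|\le|\alpha-y_j|$ for $i>j$. For a large constant $C_2$ put
$$g_j=\max\{0,\ \lambda(y_j)-\sigma_j-C_2B\}.$$
If $g_j>0$, then $|\ell_j(\pi_j)|\ge\frac12|\pi_j(\alpha)|$, and the form $\ell_j/\ell_j(\pi_j)$ satisfies (ii).

Finally, $\sigma_{j+1}\le2\sigma_j+g_j+C_2B$. By (8),
$$\sigma_N\le2^n\sum_{j=0}^n2^{-j}g_j+O(B)\le(\rho_{n,p}-1)T+O(B).$$
For Newton type, $\sigma_2=2\lambda(y_0)\le2g_0+O(B)$, and (9) gives
$$\sigma_N\le2^n\Big(g_0+\sum_{j=2}^n2^{-j}g_j\Big)+O(B)\le(\rho'_{n,p}-1)T+O(B).$$
This proves (16) and the lemma. $\square$

*Construction of a single function.*

We join the blocks by corrections that preserve all earlier data, a device due to Brent, Winograd and Wolfe [10] and also used in [2]. Let countably many rules be given. List the pairs $(\text{rule},r)$, with $r\in\{\rho+1,\rho+\frac12,\rho+\frac13,\dots\}$, so that each pair occurs infinitely often. Start with $F=f_0$ and with $Z$ empty.

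To treat the $\nu$-th pair, choose $K$ with $1+C\rho^K<r^K$, and run the rule from its beginning in blocks of $K$ iterations. Once its past is fixed, the continuation of a rule is again a rule, so Lemma 2 applies to each block. In the $l$-th block of the whole construction we take $\delta=2^{-l}\eta$. After each block we replace $F$ by $f_u$ and append the new nodes to $Z$. By (13), $F$ does not vanish at these nodes.

Let $U_i=\sum_{z\in Z}\lambda(z)$ after $i$ blocks of the present pair. The numbers $\deg F$, $|Z|$ and $\log(1/\delta)$ grow at most linearly in $i$. Hence, with constants that now depend on the pair,
$$U_{i+1}\le(1+C\rho^K)U_i+O(i+1),\qquad U_i=O\big((1+C\rho^K)^i\big).$$
For some $i$ with $k=iK-1>\nu$ we therefore have $\lambda(x_k)\le U_i<r^k$. At this point we pass to the next pair.

The polynomials $F$ converge in norm to a function $f\in\mathcal B$. Every correction preserves the Hermite data on the current list $Z$. Thus all the finite runs constructed above are runs on $f$, and we have the following result.

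**Theorem 2.** *Let a scheme with $n+1$ evaluations and $p$ parameters, $1\le p\le n$, a test class $(I,\mathcal B)$ and countably many rules be given. There is an analytic function $f\in\mathcal B$ on which no run hits the zero, and every run either breaks down or satisfies*
$$\liminf_{k\to\infty}\lambda(x_k)^{1/k}\le 2^{n+1}-2^{n-p}+1.$$
*For a scheme of Newton type with $p\le n-1$, the bound may be replaced by $3\cdot2^{n-1}-2^{n-p-1}+1$.*

Apply the theorem to the rules of a given method for all rational $x_0\in I$. It follows that the method cannot have a higher $R$-order. By Theorem 1, both bounds are attained.

*Families (1) and (2) with the ordinary start.*

Fix one of these families. By the form of the constants in (4), we can choose the coefficients of $f_0$ successively so that $b_2,\dots,b_{n+1}\ne0$. If $I$ and $\eta$ are small, (4) gives $|e_j|\ge\text{const}\cdot|e_0\cdots e_{j-1}|$ throughout the test class. Hence, in a run without breakdown,
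$$\lambda(y_j)\le\sigma_j+O(1)\qquad(1\le j\le n+1,\ j\notin A).$$
For the repeated node of a Newton type family this holds trivially.

Take the function provided by Lemma 2 for a block. Let $T_k$ be $CB$ plus the total accuracy of the first $k$ iterations of the block, and let $a_k$ be the accuracy of the next starting point. By (12), $a_0\le T_0$, and $\lambda(y_j)\le\sigma_j+T_k$ for $j\in A$. Therefore (7) holds with the inequality reversed, up to an additive term $O(1)$.

It follows that (13) holds with $\rho^*$ in place of $\rho$ and with another constant independent of $K$. We repeat the construction of $f$ with this estimate, passing to the next pair as soon as a breakdown occurs. Together with Theorem 1, this proves our last theorem.

**Theorem 3.** *Let the family (1) or (2) be used with the ordinary start. The maximal $R$-order over all rules for its parameters is the number $\rho^*$ in (3), and it is attained by (6). In particular, for the Kung–Traub and Zheng–Li–Huang families with one self-correcting parameter it equals*
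$$\tfrac12\Big(3\cdot2^{n-1}+1+\sqrt{(3\cdot2^{n-1}+1)^2-2^{n+2}}\Big).$$

**Remark 2.** Some restriction on the formulae is necessary in Theorem 2. With arbitrary formulae, one real parameter could encode the entire history. Every node could then be taken as $H(0)$, and Section 3 would give the order $2^{n+1}$ with $p=1$.

## 5. Numerical values

Table 1 lists the maximal orders given by Theorems 1–3. The entries are evaluated from (3); they are not results of experiments.

**Table 1.** Maximal $R$-orders with $n+1$ evaluations and $p$ parameters.

| Data | $n$ | $p$ | No memory | Families (1), (2), ordinary start: $\rho^*$ | All schemes and rules: $\rho$ |
|---|---|---|---|---|---|
| Derivative free | 2 | 1 | 4 | 6.372 | 7 |
| | 2 | 2 | 4 | 7.464 | 8 |
| | 3 | 1 | 8 | 12.352 | 13 |
| | 3 | 2 | 8 | 14.446 | 15 |
| | 3 | 3 | 8 | 15.483 | 16 |
| | 4 | 1 | 16 | 24.343 | 25 |
| | 4 | 2 | 16 | 28.437 | 29 |
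| Newton type | 2 | 1 | 4 | 5.236 | 6 |
| | 3 | 1 | 8 | 10.217 | 11 |
| | 3 | 2 | 8 | 11.292 | 12 |

The orders $6$ and $12$ of [4] can thus be raised, but only to about $6.372$ and $12.352$ if the formulae are kept. No semialgebraic one-parameter scheme in our class passes $7$ and $13$. Likewise, the order $7\cdot2^{n-2}$ of [6] is exactly one less than the maximum for two parameters. For $n\ge2$, the order $2^{n+1}$ requires at least $n$ parameters, and $n$ suffice with the corrected start.

Two questions remain open. If $x_{k+1}$ must itself be given by a fixed semialgebraic formula of the scheme, our results place the maximal order over all schemes between $\rho^*$ and $\rho$. These differ by less than $1$, but we have not determined the exact value. We have also not treated schemes that evaluate a derivative at a point where the lower derivatives are not evaluated.
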